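\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\wn}[2]{[\![#1]\!]_{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{State Estimation for Delayed Reaction-Diffusion Genetic Regulatory Networks from Partial Measurements in an Arbitrarily Small Patch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies state estimation for genetic regulatory networks with Hill regulation, time-varying delays and diffusion under Dirichlet boundary conditions. Han, Zhang, Wu and Wang obtained an asymptotic observer when certain linear matrix inequalities (LMIs) hold and the output is measured at all points and all times. We prove that every exponential rate attainable by a noise-robust observer with such measurements is attainable with sampled measurements at finitely many points of an arbitrarily small patch. For uniformly continuous delays, we also prove that species selected by a forcing rule on the regulatory graph need not be measured. The known LMIs, and a separate spectral condition independent of the delay bounds, each give global exponential estimation in the supremum norm from the patch. If the rule reaches all species, every rate is attainable, whatever the regulation strengths and delay bounds. Two examples show that one protein suffices for the repressilator, and that the result fails for smooth regulation functions satisfying only a sector condition.
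\end{abstract}

\section{Introduction}

Differential equation models of genetic regulatory networks (GRNs) describe the concentrations of mRNAs and proteins \cite{deJong}. Transcription and translation take time, and their products diffuse, so one is led to reaction-diffusion systems with delays. Stability criteria for such systems are given, for instance, in \cite{HZW}. Since an experiment records only a few species, the others have to be reconstructed by an observer.

Han, Zhang, Wu and Wang \cite{HZWW} designed a Luenberger observer for this model. Their Theorem 1 gives asymptotic convergence when a set of delay-dependent LMIs is feasible. It requires the output on the whole domain at every instant, and the LMIs restrict the regulation strengths. Song \emph{et al.} \cite{Song} later treated sampled measurements by dividing the domain into cells and measuring in each cell. For a two-gene loop without delay or diffusion, Belgacem \cite{Belgacem} obtained global exponential certificates whose rate is limited by the degradation rate of the unmeasured protein.

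For general semilinear parabolic equations, the designs in \cite{AOT,RS} use finitely many sensors spread over the domain. Analyticity is known to allow clustered nodes to distinguish the points of an attractor \cite{FR,KR}, but this does not provide an observer. The closest constructive work we know is that of Biswas, Bradshaw and Jolly \cite{BJ} on the Navier--Stokes equations. With finitely many local observations, they recover a flow with a large analyticity radius up to a prescribed tolerance, and they obtain exact convergence when the observed region nearly fills the domain.

We improve the theorem of \cite{HZWW} in both its hypotheses and its conclusion. Theorem \ref{th1} shows that distributed measurements and sampled measurements in a patch allow exactly the same exponential rates. This holds for all output matrices, all real Hill coefficients $H\ge1$ and all bounded measurable delays. The theorem also identifies species whose measurement is redundant. Theorem \ref{th2} gives three conditions for the observer to exist, the first being the LMIs of \cite{HZWW}.

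Analyticity cannot be used directly here. The delays keep reinjecting the rough initial history, and for noninteger $H$ the Hill function has a branch point at zero concentration. We therefore build an analytic approximation of the state from past estimates, and keep it away from the branch point by a Harnack inequality on the network. Several ingredients are borrowed. The action of the heat semigroup on holomorphic functions is studied in \cite{SW,ET}, and our interpolation formula is classical \cite{Walsh}. The forcing rule is a form of zero forcing, known from linear network controllability \cite{MZC}. The spectral condition combines the M-matrix method \cite{ZWZ} with the feedback vertex set idea of \cite{FMKS}.

Section II states the problem and proves four lemmas. Section III contains the theorems and the observer. Section IV gives two examples, and Section V concludes.

\textbf{Notation.} We write $\langle n\rangle=\{1,\dots,n\}$, $\Omega=\prod_{k=1}^l(-L_k,L_k)$, $L=\operatorname{diam}\Omega$ and $\Omega_\delta=(1-\delta)\Omega$, and we put $0^0=1$. The norm $\|\cdot\|$ is the supremum over $\Omega$ and over components, and $\|\cdot\|_2$ is the $L^2(\Omega)$ norm. A \emph{signal} is a Borel function on $[0,\infty)\times\Omega$ that is bounded on bounded time intervals. For a given rate $\alpha>0$,
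\[
\wn{y}{t}=\sup_{0\le s\le t}e^{\alpha s}\|y(s)\|.
\]
The positive constants $c$ and $C$ do not depend on time, the solution, the estimate or the noise. The constants $C_\phi$ may also depend on a bound for the initial history $\phi$.

\section{Model description and preliminaries}

The model of \cite{HZWW} is
\begin{equation}\label{grn}
\begin{aligned}
\partial_tm_i&=\sum_{k=1}^lD_{ik}\partial_{x_k}^2m_i-a_im_i+\sum_{j=1}^nw_{ij}\,g(p_j(t-\sigma(t),x))+q_i,\\
\partial_tp_i&=\sum_{k=1}^lD^*_{ik}\partial_{x_k}^2p_i-c_ip_i+b_im_i(t-\tau(t),x),\qquad i\in\langle n\rangle,
\end{aligned}
\end{equation}
with $m=p=0$ on $\partial\Omega$. The constants $D_{ik},D^*_{ik},a_i,b_i,c_i$ are positive, $W=[w_{ij}]$ is real, and $q_i=\sum_{j:w_{ij}<0}|w_{ij}|$. The regulation function is $g(s)=s^H/(1+s^H)$ with real $H\ge1$. We extend it by zero to $s<0$ and put $\xi=\sup g'$. The delays are known Borel functions with values in $[0,d]$, where $d>0$, and are set to zero for $t<0$.

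The initial history $\phi$ is unknown, continuous, nonnegative, and zero on $\partial\Omega$. The mild solution $u=\mathrm{col}(m,p)$ is then global and nonnegative. We write (\ref{grn}) as $\partial_tu=\mathcal Au+F[u]$, where $\mathcal A$ contains diffusion and degradation. The output is
\[
z=Eu+\nu,\qquad E=\mathrm{diag}(M,N),
\]
with constant matrices $M,N$ and a noise signal $\nu$. In these variables the observer of \cite{HZWW} is
\begin{equation}\label{luen}
\partial_t\hat u=\mathcal A\hat u+F[\hat u]+\mathrm{diag}(K_1,K_2)(z-E\hat u),
\end{equation}
which we start from the zero history. The equilibrium subtracted in \cite{HZWW} cancels in the error equation and is not needed.

\begin{definition}
A \emph{distributed $\alpha$-observer} for $Eu$ is a causal map $\mathcal O$ from signals to signals such that, for some $\Gamma$, every solution $u$ and every signal $\nu$, the estimate $\hat u=\mathcal O(Eu+\nu)$ satisfies
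\begin{equation}\label{iss}
\wn{\hat u-u}{t}\le C_\phi+\Gamma\wn{\nu}{t},\qquad t\ge0.
\end{equation}
Let $\mathcal P\subset\Omega$ be finite and let $0=t_0<t_1<\cdots\to\infty$. A \emph{point $\alpha$-observer} uses only the values $z(t_k,x')$, $x'\in\mathcal P$, and satisfies (\ref{iss}) with $\wn{\nu}{t}$ replaced by $\max_{t_k\le t,\,x'\in\mathcal P}e^{\alpha t_k}|\nu(t_k,x')|$.
\end{definition}

Without noise, both give $\|\hat u(t)-u(t)\|\le C_\phi e^{-\alpha t}$.

The \emph{species graph} has the vertex set $\langle2n\rangle$ and is defined by writing
\[
F_i[u](t)=\sum_{j\to i}f_{ij}\big(u_j(t-\tau_i(t))\big),\qquad \tau_i\in\{\sigma,\tau\}.
\]
On an activation, repression or translation edge, $f_{ij}(s)$ is a positive multiple of $g(s)$, $1-g(s)$ or $s$, respectively. We give these edges the exponents $H_{ij}=H$, $0$ and $1$. A species is \emph{persistent} if it is the endpoint of a walk containing a repression edge.

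Since transcription is bounded, there is a constant $R$, independent of $\phi$, such that $0\le u_i(t)\le R$ after a time $T_\phi\le C_\phi$. In the lemmas and in the proof of Theorem \ref{th1} we rescale $u$ so that $R=1$. On the convex sector $\Sigma=\{s\ne0:|\arg s|<\pi/(2H)\}$ we have $|1+s^H|\ge\max\{1,|s|^H\}$. Hence each $f_{ij}$ is holomorphic on $\Sigma$, is nonnegative and $C^1$ on $[0,\infty)$, and satisfies
\begin{equation}\label{f}
|f_{ij}(s)|\le C_f|s|^{H_{ij}},\quad |f_{ij}'(s)|\le C_f\ \text{ on }\Sigma,\qquad f_{ij}(s)\ge s^{H_{ij}}/C_f\ \text{ on }[0,1].
\end{equation}

Let $S(t)=\mathrm{diag}(S_i(t))$ be the Dirichlet semigroup of $\mathcal A$. It is positive, contractive in $\|\cdot\|$, and continuous in operator norm for $t>0$. With $\psi(x)=\prod_k\cos(\pi x_k/(2L_k))$, we have $S_i(t)\psi=e^{-\lambda_it}\psi$ and $\|S_i(t)f\|_2\le e^{-\lambda_it}\|f\|_2$, where
\[
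\lambda_i=a_i+\frac{\pi^2}4\sum_k\frac{D_{ik}}{L_k^2},\qquad
\lambda_{n+i}=c_i+\frac{\pi^2}4\sum_k\frac{D^*_{ik}}{L_k^2},\qquad i\in\langle n\rangle.
\]
Because $|\sin k\theta|\le k\sin\theta$ on $[0,\pi]$, the first term of the sine expansion of the kernel dominates at a sufficiently large time $t_*$. Thus
\begin{equation}\label{low}
S_i(t_*)f\ge c\,\psi\int_\Omega f\psi\,dx\qquad(f\ge0).
\end{equation}

For $\delta\in(0,\frac12)$ and $\rho>0$, set
\[
r_\delta(x)=\operatorname{dist}(x,\R^l\setminus\Omega_\delta),\qquad U=\{x+\ii y\in\mathbb C^l:|y|<\rho\,r_\delta(x)\}.
\]
Let $X$ be the space of bounded Borel functions on $\Omega\cup U$ that are holomorphic on $U$, with the supremum norm $\|\cdot\|_X$. The first lemma is a variant of estimates in \cite{ET}.

\begin{lemma}\label{heat}
There are $\rho_0\in(0,1]$ and $C_0\ge1$ such that, for all $\delta$, all $\rho\le\rho_0$ and all $t>0$,
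\[
\|S_i(t)f\|_X+\sqrt t\,\|\nabla S_i(t)f\|_X\le C_0\|f\|_X\qquad(f\in X).
\]
If $t\ge\rho^2$, the left side is at most $C_0\|f\|$ for every bounded Borel function $f$ on $\Omega$.
\end{lemma}

\begin{IEEEproof}
Extend $f|_\Omega$ to $\R^l$ by odd reflections. Then $S_i(t)f(\zeta)=\int_{\R^l}G_i(t,\zeta-x')f(x')\,dx'$, where $G_i$ is an entire Gaussian and
\[
|G_i(t,x+\ii y)|+\sqrt t\,|\nabla G_i(t,x+\ii y)|\le Ct^{-l/2}e^{(-c|x|^2+C|y|^2)/t}.
\]
This proves the first assertion at real points. It also proves the second, since $|y|\le\rho L$ on $U$.

Now let $\zeta=x+\ii y\in U$ with $y\ne0$. On every real line parallel to $y$, deform the path of integration to
\[
\zeta'=x'+\ii y\,r_\delta(x')/r_\delta(x).
\]
Only the segment inside $\Omega_\delta$ moves, and it moves within $U$. The integrand is bounded and holomorphic there, so Cauchy's theorem applies. As $r_\delta$ is $1$-Lipschitz, the length element grows by at most the factor $1+\rho$, and $|\operatorname{Im}(\zeta-\zeta')|\le\rho|x-x'|$. If $C\rho_0^2\le c/2$, both deformed integrals are bounded by $C\|f\|_X\int t^{-l/2}e^{-c|x-x'|^2/(2t)}dx'$.
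\end{IEEEproof}

A \emph{$J$-grid} is a product $\mathcal P_1\times\dots\times\mathcal P_l$ in which each $\mathcal P_k$ consists of $J$ distinct real numbers.

\begin{lemma}\label{interp}
Given $\delta$ and $\rho$, there is $J$ with the following property. For every $J$-grid $\mathcal P\subset\Omega_{2\delta}$ there are bounded continuous real functions $\chi_{x'}$ on $\Omega$ such that $\mathcal If=\sum_{x'\in\mathcal P}f(x')\chi_{x'}$ satisfies
\[
\|f-\mathcal If\|\le\delta\big(\|f\|_X+L\|\nabla f\|\big),\qquad f\in X\cap C^1(\overline\Omega).
\]
\end{lemma}

\begin{IEEEproof}
Choose $\eta>0$ so that the product of the rectangles $\{|\operatorname{Re}s|<(1-\frac32\delta)L_k,\ |\operatorname{Im}s|<\eta\}$ lies in $U$. Map each rectangle conformally onto the unit disc, preserving the real axis. The intervals $|x_k|\le(1-2\delta)L_k$ go into some $[-r,r]$ with $r<1$.

For distinct nodes $s_1,\dots,s_J\in[-r,r]$, let $B(s)=\prod_j(s-s_j)/(1-s_js)$. If $f$ is bounded and holomorphic on the disc, the residue theorem gives
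\[
f(s)-\sum_j\frac{f(s_j)B(s)}{B'(s_j)(s-s_j)}=\frac{B(s)}{2\pi\ii}\oint_{|\zeta|=r'}\frac{f(\zeta)\,d\zeta}{B(\zeta)(\zeta-s)}
\]
for $s\in[-r,r]$ and $r<r'<1$. Letting $r'\to1$ bounds this error by $\epsilon_J\sup|f|$, where $\epsilon_J=(1-r)^{-1}(2r/(1+r^2))^J\to0$.

Interpolating in each variable gives an operator $\mathcal I_0$ whose error on $\Omega_{2\delta}$ is at most $((1+\epsilon_J)^l-1)\|f\|_X$. Choose $J$ so that this factor is at most $\delta$, and put $\mathcal If(x)=\mathcal I_0f((1-2\delta)x)$. It remains to note that $|f(x)-f((1-2\delta)x)|\le\delta L\|\nabla f\|$.
\end{IEEEproof}

We next attach a size to each species. Call $Y\in[0,1]^{2n}$ \emph{closed} if $Y_j^{H_{ij}}\le Y_i$ on every edge $j\to i$. The least closed vector above $y\in[0,1]^{2n}$ is
\[
\mathcal Y_i(y)=\max\{y_j^{H_\pi}:\ j\in\langle2n\rangle,\ \pi\text{ a walk from }j\text{ to }i\},
\]
where $H_\pi$ is the product of the exponents along $\pi$, and $H_\pi=1$ for the empty walk. Walks with at most $2n$ edges suffice: start at the last repression edge, if there is one, and remove the cycles from the rest. Put $H_*=H^{2n}$. Then $\mathcal Y$ is $H_*$-Lipschitz in the maximum norm, and $\mathcal Y(y)\le2^{H_*}Y$ whenever $Y$ is closed and $y\le2Y$.

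Fix $\kappa\ge\max\{\alpha,\lambda_1,\dots,\lambda_{2n}\}$. For a signal $\hat u$, let $\bar u$ be its componentwise projection onto $[0,1]$, with $\bar u=1$ for $t<0$. Define
\begin{equation}\label{Y}
Y_i(t)=\sup_{s\le t}e^{-\kappa(t-s)}\mathcal Y_i\big(\|\bar u_1(s)\|,\dots,\|\bar u_{2n}(s)\|\big).
\end{equation}
The vector $Y(t)$ is positive and closed, because every exponent is either $0$ or at least $1$. The function $e^{\kappa t}Y_i(t)$ is nondecreasing, and $Y_i\equiv1$ if $i$ is persistent.

\begin{lemma}[Harnack inequality]\label{harnack}
There is $c_*\in(0,1]$ such that every solution $u$, with $Y$ formed from $\hat u=u$, satisfies
\[
u_i(t,x)\ge c_*\psi(x)Y_i(t)-C_\phi e^{-\kappa t},\qquad t\ge0.
\]
\end{lemma}

\begin{IEEEproof}
Let $T=T_\phi+d+1$. For $t\ge T-1$, (\ref{f}) and closedness give $\|F_i[u](t)\|\le CY_i(t-\tau_i(t))\le CY_i(t)$. Duhamel's formula on $[t-1,t]$ then yields
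\begin{equation}\label{grad}
\|\nabla u_i(t)\|\le CY_i(t),\qquad t\ge T.
\end{equation}

Let $t\ge T$. As long as $\|u_j(s)\|\le2Y_j(t)$ for all $j$ and all $s\in[t,t']$, we have $Y(s)\le2^{H_*}Y(t)$ on this interval, and hence $\|u_i(t')\|\le(1+C(t'-t))Y_i(t)$. By continuity these bounds hold on an interval of fixed length. Iterating, for each fixed $T_1$ we get
\begin{equation}\label{growth}
Y_i(t+T_1)\le CY_i(t),\qquad t\ge T.
\end{equation}

Lower bounds propagate along edges. Suppose $u_j(t')\ge\eta\psi$ with $t'\ge T$ and $\eta\in[0,1]$. By positivity,
\begin{equation}\label{decay}
u_j(t'')\ge e^{-\kappa(t''-t')}\eta\psi\qquad(t''\ge t').
\end{equation}
For an edge $j\to k$ it follows that $F_k[u]\ge c(\eta\psi)^{H_{kj}}$ on $[t'+d,t'+d+1]$. By (\ref{low}),
\begin{equation}\label{prop}
u_k(t'+d+1+t_*)\ge c\,\eta^{H_{kj}}\psi.
\end{equation}

Put $T_1=t_*+2n(d+1+t_*)$, and fix $i$ and $t\ge T$. Choose $s\le t$, a species $j$, and a walk $\pi$ from $j$ to $i$ with at most $2n$ edges, such that $y=\|\bar u_j(s)\|$ satisfies $e^{-\kappa(t-s)}y^{H_\pi}\ge Y_i(t)/2$. If $s<T$, then $Y_i(t)\le C_\phi e^{-\kappa t}$, and the assertion at time $t+T_1$ follows from (\ref{growth}) and $u_i\ge0$.

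Let $s\ge T$ and $H_\pi\ge1$. Then
\[
Y_j(s)^{H_\pi}\le Y_i(s)\le e^{\kappa(t-s)}Y_i(t)\le2y^{H_\pi},
\]
so $\|\nabla u_j(s)\|\le Cy$ by (\ref{grad}). Thus $u_j(s)\ge y/2$ on a ball of fixed radius. This ball lies in $\Omega$, because $u_j$ vanishes on $\partial\Omega$. Hence (\ref{low}) gives $u_j(s+t_*)\ge cy\psi$. Applying (\ref{prop}) along $\pi$, and then (\ref{decay}) and (\ref{growth}), we obtain
\[
u_i(t+T_1)\ge c\,e^{-\kappa(t-s)}y^{H_\pi}\psi\ge c_*Y_i(t+T_1)\psi.
\]
If $s\ge T$ and $H_\pi=0$, the same conclusion follows by starting (\ref{prop}) with $\eta=0$. Times before $T+T_1$ are covered by enlarging $C_\phi$.
\end{IEEEproof}

For an arbitrary signal $\hat u$, put $(\Pi\hat u)_i=\max\{\bar u_i,c_*\psi Y_i\}$. By (\ref{Y}), $\kappa\ge\alpha$ and Lemma \ref{harnack},
\begin{equation}\label{Pi}
c_*\psi Y_i\le(\Pi\hat u)_i\le Y_i,\qquad
\wn{\Pi\hat u-\Pi u}{t}\le H_*\wn{\hat u-u}{t},\qquad
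\wn{\Pi u-u}{t}\le C_\phi.
\end{equation}
For $h\in(0,1]$, define the \emph{regularization} $v$ of $\hat u$ by $v=1$ for $t<0$ and
\begin{equation}\label{reg}
v(t)=\frac1h\int_h^{2h}S(r)\Pi\hat u(t-r)\,dr+\int_0^{2h}\min\{1,2-r/h\}\,S(r)F[v](t-r)\,dr,\qquad t\ge0.
\end{equation}
For $t\ge2h$, the true solution satisfies this identity with $u$ in place of both $v$ and $\Pi\hat u$. This follows by averaging Duhamel's formula on $[t-r,t]$ over $r\in[h,2h]$.

\begin{lemma}\label{regular}
There are $h\in(0,1]$, a constant $C_1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every $\delta\in(0,\frac12)$, the following holds with some $\rho>0$.

For each signal $\hat u$, equation (\ref{reg}) has a unique solution among nonnegative signals. Its restriction to $[0,t]$ depends only on $\hat u$ up to time $t-h$. For $t\ge0$, each $v_i(t)$ belongs to $X\cap C^1(\overline\Omega)$ and vanishes on $\partial\Omega$. Let $v^\circ$ be the regularization of a solution $u$, and put
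\[
\tilde v=v-v^\circ,\qquad \mathcal E(t)=e^{-\alpha t}\wn{\hat u-u}{t}.
\]
Then, for $0\le s\le t\le s+1$,
\begin{align}
\|v(t)\|+\|\nabla v(t)\|&\le C_1,&\|v(t)-v(s)\|&\le\omega(t-s),\label{r1}\\
\|\tilde v(t)\|_X+\|\nabla\tilde v(t)\|&\le C_1\mathcal E(t),&\|\tilde v(t)-\tilde v(s)\|&\le\omega(t-s)\mathcal E(t),\label{r2}\\
\|v^\circ(t)-u(t)\|&\le C_\phi e^{-\alpha t}.\label{r3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $C_2=nC_f(2C_0)^He^{\kappa(d+2)}$. Choose $h\le1$ with $4hC_0C_2\le1$, and let $\rho\le\min\{\rho_0,\sqrt h\}$. Set $Z(t)=h^{-1}\int_h^{2h}Y(t-r)\,dr$. This vector is closed by Jensen's inequality, and $e^{\kappa t}Z(t)$ is nondecreasing.

Consider the class of Borel functions $v$ with $v=1$ for $t<0$, $v_i(t)\in X$, and
\begin{gather*}
\|v_i(t)\|_X\le2C_0Z_i(t),\qquad v_i(t)\ge c_*e^{-2\kappa}\psi Z_i(t)\ \text{ on }\Omega,\\
|v_i(t,x+\ii y)-v_i(t,x)|\le\tfrac12\sin\!\big(\tfrac{\pi}{2H}\big)\,v_i(t,x)\ \text{ on }U.
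\end{gather*}
This class contains $v=Z$, is closed under uniform convergence on bounded time intervals, and consists of functions with values in $\Sigma$. For $v$ in the class and $0\le r\le2h$, (\ref{f}) and the properties of $Z$ give $\|F_i[v](t-r)\|_X\le C_2Z_i(t)$.

Let $\mathcal Tv$ be the right side of (\ref{reg}), extended by $1$ to $t<0$. Lemma \ref{heat}, (\ref{Pi}) and positivity give
\[
\|(\mathcal Tv)_i\|_X\le2C_0Z_i,\qquad
\|\nabla(\mathcal Tv)_i\|_X\le2C_0h^{-1/2}Z_i,\qquad
(\mathcal Tv)_i\ge c_*e^{-2\kappa}\psi Z_i\ \text{ on }\Omega.
\]
Integrating the gradient from $x$ to $x+\ii y$ shows that $\mathcal Tv$ also satisfies the third condition of the class, provided that
\[
2C_0h^{-1/2}\rho L\le\tfrac12\sin\!\big(\tfrac{\pi}{2H}\big)\,c_*e^{-2\kappa}\inf_{\Omega_\delta}\psi.
\]
We fix such a $\rho$. It is the only quantity chosen in terms of $\delta$.

Since $\Sigma$ is convex, each $f_{ij}$ is $C_f$-Lipschitz on it. Therefore, on $\Sigma$-valued functions, the second term of (\ref{reg}) has Lipschitz constant at most $2hC_0nC_fe^{\alpha(d+2)}\le\frac12$ in the norm $\sup_{0\le s\le t}e^{\alpha s}\|\cdot\|_X$. The contraction principle gives a solution in the class. The same estimate holds in $\wn{\cdot}{t}$ for nonnegative signals. It gives uniqueness and the stated dependence on the past. In particular, $v|_\Omega$ does not depend on $\delta$ or $\rho$.

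Subtracting the equations for $v$ and $v^\circ$, and using (\ref{Pi}), gives $\|\tilde v(t)\|_X\le2C_0e^{2\alpha}H_*\mathcal E(t)$. The bound on $\nabla\tilde v$ then follows from Lemma \ref{heat}, since $r^{-1/2}$ is integrable at zero.

Both terms of (\ref{reg}) are convolutions in time. Their operator kernels are bounded, compactly supported and piecewise norm continuous, so translation of the kernels is continuous in $L^1$. For $v$, the convolved functions are bounded. For $\tilde v$, they are bounded by $C\mathcal E(t)$ on $[t-3,t]$. This proves both estimates involving $\omega$.

Finally, subtract the identity for $u$ from the equation for $v^\circ$ when $t\ge d+2$, and use boundedness at earlier times. By (\ref{Pi}), $\wn{v^\circ-u}{t}\le C_\phi+\frac12\wn{v^\circ-u}{t}$, which is (\ref{r3}).
\end{IEEEproof}

\section{Observer design}

Call species $i$ \emph{measured} if the $i$th coordinate row belongs to the row space of $E$. Call an edge $j\to i$ \emph{invertible} if it is a translation edge, or $H=1$, or $j$ is persistent. When $\tau$ and $\sigma$ are uniformly continuous, let $\mathcal S$ be the smallest set that contains the measured species and obeys the following forcing rule:
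\begin{quote}
If $i\in\mathcal S$, the edge $j\to i$ is invertible, and all other in-neighbours of $i$ are in $\mathcal S$, then $j\in\mathcal S$.
\end{quote}
For other delays, let $\mathcal S$ be the set of measured species. Let $E^+u$ be the output $Eu$ augmented by all $u_j$ with $j\in\mathcal S$.

\begin{theorem}\label{th1}
For GRN (\ref{grn}) and any $\alpha>0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a distributed $\alpha$-observer for $E^+u$.
\item[(ii)] There is a distributed $\alpha$-observer for $Eu$.
\item[(iii)] For every compact set $\Omega'\subset\Omega$ there are $J\in\mathbb N$ and $\Delta>0$ such that $Eu$ has a point $\alpha$-observer for every $J$-grid $\mathcal P\subset\Omega'$ and every sampling sequence with $t_{k+1}-t_k\le\Delta$.
\end{enumerate}
\end{theorem}

In (iii) the grid may lie in any open subset of $\Omega'$. Neither the number of sensors nor the sampling period depends on the size of that subset.

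\begin{IEEEproof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow by discarding measurements. In both constructions below, $v$ is the regularization (\ref{reg}) of the estimate $\hat u$ being constructed. Since $v(t)$ uses $\hat u$ only up to time $t-h$, the resulting feedback loops are solved uniquely in steps of length $h$ and produce signals. In particular, $\wn{\hat u-u}{t}$ is finite.

\emph{Proof of (ii)$\Rightarrow$(iii).} Let $\mathcal O$ satisfy (\ref{iss}). Choose $\delta$ and $\Delta\le1$ so small that $\Omega'\subset\Omega_{2\delta}$ and
\begin{equation}\label{small}
\Gamma\|E\|\big(\omega(\Delta)+\delta(1+L)C_1e^\alpha\big)\le\tfrac12.
\end{equation}
Take $\rho$ from Lemma \ref{regular}, and then $J$ and $\mathcal I$ from Lemma \ref{interp}. The observer is
\begin{equation}\label{obs}
\hat u=\mathcal O(\hat z),\qquad
\hat z(t)=Ev(t)+\mathcal I\big(z(t_k)-Ev(t_k)\big),\quad t_k\le t<t_{k+1}.
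\end{equation}
It uses only the prescribed samples. The noise seen by $\mathcal O$ is
\[
\hat z(t)-Eu(t)=E\big[\tilde v(t)-\mathcal I\tilde v(t_k)\big]+E\big[(v^\circ-u)(t)-\mathcal I(v^\circ-u)(t_k)\big]+\mathcal I\nu(t_k).
\]
By (\ref{r2}), Lemma \ref{interp} and $\mathcal E(t_k)\le e^\alpha\mathcal E(t)$,
\[
\|\tilde v(t)-\mathcal I\tilde v(t_k)\|\le\big(\omega(\Delta)+\delta(1+L)C_1e^\alpha\big)\mathcal E(t).
\]
The operator $\mathcal I$ has norm at most $C_{\mathcal P}=\sum_{x'}\|\chi_{x'}\|$, so the second bracket is at most $C_\phi e^{-\alpha t}$ by (\ref{r3}). Insert these bounds into (\ref{iss}) and use (\ref{small}) to absorb the first. This gives
\[
\wn{\hat u-u}{t}\le C_\phi+2\Gamma e^\alpha C_{\mathcal P}\max_{t_k\le t,\,x'\in\mathcal P}e^{\alpha t_k}|\nu(t_k,x')|.
\]

\emph{Proof of (i)$\Rightarrow$(ii).} We remove the added species in the reverse of the order in which the rule produced them. It is therefore enough to treat one application of the rule. Let $j\to i$ be invertible, and let $i$ and its other in-neighbours be measured by $Eu$. Let $\mathcal O$ be a distributed $\alpha$-observer for $(Eu,u_j)$ with gain $\Gamma$.

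\emph{Step 1: estimating the input along the edge.} For $\eta\in(0,1]$ and $t\ge d+1$, put
\[
\Theta[y](t)=f_{ij}\big(y_j(t-\tau_i(t))\big),\qquad
(\mathcal M_\eta y)(t)=\frac1\eta\int_0^\eta S_i(r)y(t-r)\,dr.
\]
Duhamel's formula gives
\[
\mathcal M_\eta\Theta[u](t)=\frac{u_i(t)-S_i(\eta)u_i(t-\eta)}{\eta}-\mathcal M_\eta\big(F_i[u]-\Theta[u]\big)(t).
\]
The right side involves only measured species. Let $\Xi(t)$ be its value computed from the positive parts of their noisy measurements. Its error is at most $C_\eta e^{-\alpha t}\wn{\nu}{t}$. Define $\hat\Theta=\Xi+(I-\mathcal M_\eta)\Theta[v]$. With $Q=\Theta[v]-\Theta[v^\circ]$, we have
\[
\hat\Theta-\Theta[u]=\big(\Xi-\mathcal M_\eta\Theta[u]\big)+(I-\mathcal M_\eta)Q+(I-\mathcal M_\eta)\big(\Theta[v^\circ]-\Theta[u]\big).
\]

The function $Q(t)$ is the product of $\tilde v_j$ and $\int_0^1f_{ij}'(v_j^\circ+\theta\tilde v_j)\,d\theta$, both evaluated at $t-\tau_i(t)$. By (\ref{r1}), and since $f_{ij}\in C^1([0,\infty))$, the second factor is bounded and has a modulus of continuity independent of $u$ and $\hat u$. By (\ref{r2}) and the uniform continuity of $\tau_i$, the function $Q$ on $[t-1,t]\times\overline\Omega$ is therefore bounded by $C\mathcal E(t)$, and has a fixed modulus of continuity multiplied by $\mathcal E(t)$. It vanishes on $\partial\Omega$, so the same is true of its extension by odd reflections, with twice that modulus. The Gaussian formula for $S_i$ now gives
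\[
\sup_{0\le r\le\eta}\|S_i(r)Q(t-r)-Q(t)\|\le\omega_1(\eta)\mathcal E(t),\qquad\omega_1(0+)=0,
\]
with $\omega_1$ independent of $t$, $u$ and $\hat u$. Together with (\ref{r3}), this yields
\begin{equation}\label{edge}
e^{\alpha t}\|\hat\Theta(t)-\Theta[u](t)\|\le\omega_1(\eta)\wn{\hat u-u}{t}+C_\eta\wn{\nu}{t}+C_\phi.
\end{equation}

\emph{Step 2: inversion.} Fix $\delta\in(0,\frac12)$. There is a compact interval $I_\delta$, independent of the solution, on which $|f_{ij}'|\ge\beta_\delta>0$ and which contains $u_j(s,x)$ for all $x\in\Omega_\delta$ and $s\ge C_\phi$. For a translation edge or $H=1$, take $[0,1]$. For persistent $j$, Lemma \ref{harnack} allows $[\frac12c_*\inf_{\Omega_\delta}\psi,1]$.

For $s\ge d+1$, let $t(s)$ be the first time at which $t-\tau_i(t)=s$. By continuity it exists and lies in $[s,s+d]$. It is increasing in $s$, hence Borel. For $x\in\Omega_\delta$, define $\hat y(s,x)$ by projecting $\hat\Theta(t(s),x)$ onto $f_{ij}(I_\delta)$ and applying $f_{ij}^{-1}$. For the other $x$, put $\hat y(s,x)=v_j(s,x)$. These points are within $\delta L$ of $\partial\Omega$, so $|\tilde v_j(s,x)|\le\delta LC_1\mathcal E(s)$ there. Put $\hat y(s)=0$ for $s<d+1$. Then $\hat y$ is bounded, and (\ref{edge}) and (\ref{r3}) give
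\begin{equation}\label{inv}
\wn{\hat y-u_j}{s}\le\epsilon\wn{\hat u-u}{s+d}+C\wn{\nu}{s+d}+C_\phi,\qquad
\epsilon=\delta LC_1+\omega_1(\eta)/\beta_\delta.
\end{equation}

\emph{Step 3: prediction.} Let $\check u=\mathcal O(z,\hat y)$. At time $t$ it is available on $[0,t-d]$. For $t\ge2d$, solve (\ref{grn}) on $[t-d,t]$ with the positive part of $\check u|_{[t-2d,t-d]}$ as history, and let $\hat u(t)$ be the final value. Put $\hat u(t)=0$ for $t<2d$. Gronwall's inequality gives
\[
\wn{\hat u-u}{t}\le C_3\wn{\check u-u}{t-d}+C_\phi\qquad(t\ge2d),
\]
with $C_3$ independent of $\delta$ and $\eta$. By (\ref{iss}) and (\ref{inv}),
\[
\wn{\hat u-u}{t}\le C_3\Gamma\epsilon\wn{\hat u-u}{t}+C\wn{\nu}{t}+C_\phi.
\]
Choose first $\delta$ and then $\eta$ so that $C_3\Gamma\epsilon\le\frac12$. This proves (ii).
\end{IEEEproof}

\begin{theorem}\label{th2}
Statement (iii) of Theorem \ref{th1} holds for some $\alpha>0$ under (a) or (b), and for every $\alpha>0$ under (c).
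\begin{enumerate}
\item[(a)] The delays are absolutely continuous with $0\le\tau\le\bar\tau$, $0\le\sigma\le\bar\sigma$, $\dot\tau\le\mu_1$ and $\dot\sigma\le\mu_2$, and the LMIs of \cite[Theorem 1]{HZWW} are feasible with a sector matrix $K\ge\xi I$.\footnote{In the arXiv text, $\tilde M_1$ and $\tilde M_2$ carry the factors $1/\bar\tau$ and $1/\bar\sigma$. The integral inequality used there justifies such a factor only when the corresponding delay bound is at least $1$. Otherwise it is to be omitted.}
\item[(b)] Let $\mathcal U$ be the set of genes with neither their mRNA nor their protein in $\mathcal S$. Either $\mathcal U$ is empty, or the matrix
\[
\left[\frac{\xi\,b_i|w_{ij}|}{\lambda_i\lambda_{n+i}}\right]_{i,j\in\mathcal U}
\]
has spectral radius less than $1$. This always holds if the regulatory graph on $\mathcal U$ has no cycle.
\item[(c)] The set $\mathcal S$ contains every species.
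\end{enumerate}
Under (a), observer (\ref{luen}) with the gains $K_j=P_j^{-1}W_j$ of \cite{HZWW} is itself a distributed $\alpha$-observer, and it can serve as $\mathcal O$ in (\ref{obs}).
\end{theorem}

\begin{IEEEproof}
Under (c), the output $E^+u$ contains $u$, and reading it off is a distributed $\alpha$-observer for every $\alpha$. In the other cases we use (\ref{luen}), and first show that $\tilde u=u-\hat u$ satisfies
\begin{equation}\label{L2}
e^{\alpha t}\|\tilde u(t)\|_2\le C_\phi+C\wn{\nu}{t}
\end{equation}
for some $\alpha>0$. On $[0,d+1]$ this holds, even in $\|\cdot\|$, by Gronwall's inequality.

\emph{Case (a).} We use the following facts from the proof of \cite[Theorem 1]{HZWW}. The Lyapunov--Krasovskii functional $V$ defined there satisfies
\[
c\|\tilde u(t)\|_2^2\le V(t)\le C\|\tilde u(t)\|_{H^1}^2+C\int_{t-d}^t\big(\|\tilde u\|_2^2+\|\partial_s\tilde u\|_2^2\big)ds.
\]
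Without noise, $\dot V\le\int_\Omega\varsigma^T\Phi\varsigma\,dx\le-c\|\varsigma\|_2^2$. The vector $\varsigma$ contains $\tilde u$, $\partial_t\tilde u$, the delayed errors and the delayed increment of $g$. The derivation uses $g$ only through the sector inequality. It uses the error equation exactly twice, multiplied by $2\tilde u^TP$ and by $2\partial_t\tilde u^TP$, where $P=\mathrm{diag}(P_1,P_2)$. These operations are justified for $t\ge d+1$ by $L^2$ maximal regularity.

Noise therefore adds only the term $-2\int_\Omega(\tilde u+\partial_t\tilde u)^TP\,\mathrm{diag}(K_1,K_2)\nu\,dx$, so that
\[
\dot V\le-c\|\varsigma\|_2^2+C\|\nu\|^2.
\]
Testing the error equation with $\tilde u$ gives $\|\tilde u\|_{H^1}^2\le C(\|\varsigma\|_2^2+\|\nu\|^2)$. Integrate $\frac{d}{dt}(e^{4\alpha t}V)$ from $d+1$ to $t$, and exchange the order of integration in the history term. When $\alpha(1+de^{4\alpha d})$ is small enough, the term $-c\|\varsigma\|_2^2$ absorbs the contribution of $4\alpha V$, apart from noise and initial terms. Thus
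\[
e^{4\alpha t}V(t)\le CV(d+1)+C\int_1^{d+1}\big(\|\tilde u\|_2^2+\|\partial_s\tilde u\|_2^2\big)ds+Ce^{2\alpha t}\wn{\nu}{t}^2.
\]
By parabolic smoothing and maximal regularity, the first two terms are at most $C_\phi+C\wn{\nu}{t}^2$. This proves (\ref{L2}).

\emph{Case (b).} Use the output $E^+u$, and choose gains that add the damping $k_i=k$ to the error equation of each $i\in\mathcal S$. Put $k_i=0$ for the other species. Let $y_i=\sup_{0\le s\le t}e^{\alpha s}\|\tilde u_i(s)\|_2$, with $\alpha<\min_i\lambda_i$. For $i\in\langle n\rangle$, Duhamel's formula gives
\begin{align*}
(\lambda_i+k_i-\alpha)\,y_i&\le e^{\alpha d}\xi\sum_j|w_{ij}|\,y_{n+j}+C_\phi+C\wn{\nu}{t},\\
(\lambda_{n+i}+k_{n+i}-\alpha)\,y_{n+i}&\le e^{\alpha d}b_i\,y_i+C_\phi+C\wn{\nu}{t}.
\end{align*}
Eliminating $y_1,\dots,y_n$ leaves a linear inequality for the protein errors with the nonnegative matrix
\[
\mathcal G=\left[\frac{e^{2\alpha d}\,\xi\,b_i|w_{ij}|}{(\lambda_i+k_i-\alpha)(\lambda_{n+i}+k_{n+i}-\alpha)}\right].
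\]
As $k\to\infty$ and $\alpha\to0$, the rows outside $\mathcal U$ vanish and the block on $\mathcal U$ tends to the matrix in (b). So $k$ and $\alpha$ can be fixed with the spectral radius of $\mathcal G$ less than $1$. Then $(I-\mathcal G)^{-1}$ has nonnegative entries, and (\ref{L2}) follows.

\emph{Supremum norm.} In both cases, $\|\partial_t\tilde u-\mathcal A\tilde u\|\le C\sup_{[t-d,t]}\|\tilde u\|+C\|\nu(t)\|$. The operator $S(\eta)$ maps $L^2$ boundedly into the bounded functions. For $t\ge d+1$ and $\eta\in(0,1]$, Duhamel's formula on $[t-\eta,t]$ gives
\[
e^{\alpha t}\|\tilde u(t)\|\le C_\eta e^{\alpha(t-\eta)}\|\tilde u(t-\eta)\|_2+C\eta\big(\wn{\tilde u}{t}+\wn{\nu}{t}\big),
\]
with $C$ independent of $\eta$. Take $C\eta\le\frac12$ and use (\ref{L2}) to obtain (\ref{iss}). Theorem \ref{th1} completes the proof.
\end{IEEEproof}

\begin{remark}
The results improve \cite[Theorem 1]{HZWW} in three respects.
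\begin{enumerate}
\item Under the same LMIs and with the same gains, finitely many sampled point values in any patch replace the full output. Convergence is exponential, uniform in space and robust to noise.
\item Conditions (b) and (c) do not restrict the size of the delays or of their derivatives. Condition (c) also leaves the regulation strengths and the convergence rate free.
\item Theorem \ref{th1} does not depend on how $\mathcal O$ is designed. No distributed design satisfying (\ref{iss}), whether based on sharper LMIs or on another method, covers a network or a rate that patch measurements cannot.
\end{enumerate}
\end{remark}

\begin{remark}
The conditions of Theorem \ref{th2} are sufficient, and we do not claim that they are necessary. The number $J$ given by the proof may be very large, and the noise gain $2\Gamma e^\alpha C_{\mathcal P}$ is not uniform as the patch shrinks. As in \cite{HZWW}, the observer is infinite-dimensional and uses the model and the delays.
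\end{remark}

\section{Illustrative examples}

In this section, the matrices $\Phi_0,\dots,\Phi_5$, the LMI variables and the fourteen blocks of $\varsigma$ are those of \cite[Theorem 1]{HZWW}.

\begin{example}
Consider the repressilator with $n=3$, $w_{13}=w_{21}=w_{32}=-\gamma<0$ and all other weights zero. Let the delays be bounded and uniformly continuous, and measure only $p_1$. Every species is persistent, and the forcing rule adds $m_1,p_3,m_3,p_2,m_2$ in this order. By Theorem \ref{th2}(c), for all $\gamma>0$ and $H\ge1$, all six concentration fields can be estimated at any prescribed exponential rate from samples of $p_1$ at finitely many points of any patch. This remains true if arbitrary self-regulation weights $w_{ii}$ are added.

For comparison, take the remaining data from \cite[Example 1]{HZWW}: $H=2$, $l=3$, $L_k=1$, $D_{ik}=0.1$, $D^*_{ik}=0.2$ and $b_1b_2b_3=0.28$. Then $\xi=3\sqrt3/8$. We show that for $\gamma\ge63$ the LMIs are infeasible for all $M$, $N$ and all delay bounds, even with full measurement.

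Suppose they are feasible. Let $y=\mathrm{col}(m,p)\ne0$, $|y|_P^2=y^TPy$, and
\[
\mathcal J=\begin{bmatrix}-\mathrm{diag}(a_i)-K_1M&\xi W\\ \mathrm{diag}(b_i)&-\mathrm{diag}(c_i)-K_2N\end{bmatrix}.
\]
In $\varsigma$, set blocks $1,2,3,11,12$ equal to $m$, blocks $4,5,6,13,14$ equal to $p$, blocks $7,8$ equal to $\xi p$, and the pair of blocks $9,10$ equal to $\frac12\mathcal Jy$. The sector terms and $\Phi_2,\dots,\Phi_5$ then contribute nonnegative amounts. Hence $\Phi<0$ implies
\[
\tfrac12|\mathcal Jy|_P^2+2y^TP\mathcal Jy-0.3\pi^2|y|_P^2<0.
\]
So the norm of $\mathcal J$ induced by $|\cdot|_P$ is at most $2+2\sqrt{1+0.15\pi^2}<5.15$. Since $P$ is diagonal, $|\mathcal J_{ij}|\sqrt{P_{ii}/P_{jj}}<5.15$ for all $i,j$. Multiplying along the cycle of six species gives $0.28(\gamma\xi)^3<5.15^6$, which fails for $\gamma\ge63$.
\end{example}

\begin{example}
The argument in \cite{HZWW} uses only a sector bound on the regulation functions. We show that Theorem \ref{th2}(a) is false under that assumption alone, even for bounded nondecreasing $C^\infty$ functions $g_1,g_2$.

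Take $l=1$, $n=2$, all of $a_i,b_i,c_i,D_{i1},D^*_{i1}$ equal to $1$, and
\[
W=\begin{bmatrix}\gamma+1&-\gamma\\1&0\end{bmatrix},\qquad q=(\gamma,0),\qquad M=[1\ \ 0],\qquad N=0.
\]
Choose even smooth functions $\theta$ and $f_2$, nonincreasing on $[0,\infty)$. Let $\theta=1$ on $[0,\frac12]$ and $\theta=0$ on $[1,\infty)$. Let $f_2=1$ on $[0,\frac14]$, $f_2=0$ on $[2,\infty)$ and $f_2'<0$ on $[\frac12,1]$. Fix $\gamma$ so large that
\[
f_1=(\gamma f_2+\theta-\theta'')/(\gamma+1)
\]
is nonincreasing on $[0,\infty)$. It equals $1$ near $0$ and vanishes on $[2,\infty)$.

Let $\mathcal R=(1-\partial_x^2)^{-1}$ with Dirichlet conditions on $(-L_1,L_1)$, where $L_1>2$. Put
\[
m^{\rm I}=(\gamma\mathcal R1,\,0),\qquad m^{\rm II}=(\gamma\mathcal R1+\theta,\,\mathcal Rf_1),\qquad p^{\rm I}=\mathcal Rm^{\rm I},\qquad p^{\rm II}=\mathcal Rm^{\rm II}.
\]
If $f\not\equiv0$ is smooth, even, nonnegative and nonincreasing on $[0,L_1]$, then $(\mathcal Rf)'<0$ on $(0,L_1]$, by Hopf's lemma and the maximum principle for the derivative. Hence $(p_j^{\rm II})'<0$ there. As $L_1\to\infty$,
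\[
p_1^{\rm II}(2)\to\gamma+\tfrac12\int e^{-|2-x|}\theta(x)\,dx>\gamma.
\]
Thus $p_1^{\rm II}(2)>\gamma\ge\max p_1^{\rm I}$ for all large $L_1$.

Define $g_j$ by $g_j(p_j^{\rm II}(x))=f_j(x)$ on $[0,L_1]$, and extend it by $0$ to the left and by $1$ to the right. These functions are smooth and nondecreasing, with bounded slopes, and $g_j(p_j^{\rm I})=0$. Substitution shows that both states are equilibria. Their outputs agree on the whole set $|x|\ge1$, so no observer using measurements from this set converges for both.

It remains to make the LMIs feasible. Take $\tau=\sigma=\bar\tau=\bar\sigma=1$, $\mu_1=\mu_2=0$ and $K=\mathrm{diag}(\max g_j')$. Multiply the right side of (\ref{grn}) by a small $\epsilon>0$, which preserves the equilibria. Let $K_1=\epsilon k[1\ \ 0]^T$ and $K_2=0$, and let $Q_1,Q_3,\Lambda_1,\Lambda_2$ be $\epsilon$ times positive diagonal matrices. With $\dot y$ denoting blocks $9,10$ of $\varsigma$, the terms of $\varsigma^T\Phi\varsigma$ involving these matrices and $P$ equal
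\[
\epsilon\mathcal Q+\epsilon\mathcal B-2\dot y^TP\dot y.
\]
Here $\mathcal Q$ is quadratic in blocks $1,3,4,6,7,8$, which we call $m,m^\tau,p,p^\sigma,\bar f,\bar f^\sigma$. The form $\mathcal B$ is bilinear in these blocks and $\dot y$. Neither depends on $\epsilon$.

On the subspace $m_1=0$, order the variables as
\[
m_1^\tau,\ p_1,\ p_1^\sigma,\ \bar f_1,\ \bar f_1^\sigma,\ m_2,\ m_2^\tau,\ p_2,\ p_2^\sigma,\ \bar f_2,\ \bar f_2^\sigma.
\]
Each variable $s$ has its own free diagonal weight. This weight multiplies a form bounded above by $-cs^2$ plus a multiple of the squares of earlier variables. Rapidly decreasing weights therefore make $\mathcal Q$ negative definite on $m_1=0$. A large $k$ then makes $\mathcal Q$ negative definite, and a small $\epsilon$ makes the displayed form negative definite in all eight blocks.

Next take $G_1=G_2=0$, and let $R_1,R_2$ be small positive multiples of $I$. The corresponding terms are negative definite in the other six blocks when the first eight vanish, so the total form is negative definite. It stays so if all remaining positive definite variables are small enough. The LMIs are thus feasible, although estimation from $|x|\ge1$ is impossible. Since $L_1$ may be arbitrarily large, the unobserved part can be an arbitrarily small fraction of the domain.
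\end{example}

\section{Conclusions}

For delayed reaction-diffusion GRNs with Hill regulation, sampled measurements at finitely many points of any patch allow the same robust exponential rates as measurements on the whole domain. For uniformly continuous delays, species reached by the forcing rule need not be measured. The LMIs of Han, Zhang, Wu and Wang are one sufficient condition for such an observer, while the spectral and graph conditions apply to networks for which those LMIs fail. The second example shows that the reduction to a patch cannot follow from a sector bound alone. Determining the least number of sensors and the best noise gain remains open.

\end{document}
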